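# A Short Proof of Locally Uniform Convergence of the IA²RMS Proposal, With Conditions for Convergence in $L_1$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent doubly adaptive rejection Metropolis sampling (IA²RMS) draws from a univariate density through a piecewise proposal that is refined during the run. Its main theoretical property, stated by Martino, Read and Luengo, is that the proposal converges to the target. We give a short proof, based on the fact that two candidates cannot both be the state of the chain. We assume that the target is positive and continuously differentiable, and that the algorithm is well defined (proper proposals and no endless run of rejections). Then all four proposal constructions converge almost surely, uniformly on compact sets, and the chain is ergodic. Convergence in $L_1$ follows on compact intervals. On closed unbounded intervals we prove it under a condition on the slope of the log-target, met by Gaussian mixtures and Student densities. Some restriction is necessary: we exhibit a smooth log-concave target for which, with two of the constructions, the $L_1$ distance is almost surely unbounded.**

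***Index Terms*—Adaptive MCMC, adaptive rejection Metropolis sampling, Borel–Cantelli lemma, ergodicity.**

## I. Introduction

Many Monte Carlo methods for Bayesian inference, the Gibbs sampler above all, reduce a multivariate problem to repeated draws from univariate densities. Adaptive rejection sampling (ARS) [2] performs these draws for log-concave targets, using each rejected candidate to improve its proposal. Adaptive rejection Metropolis sampling (ARMS) [3] removes the need for log-concavity by following the rejection sampling (RS) test with a Metropolis–Hastings (MH) step, as in [4]. However, ARMS cannot add support points where the proposal lies below the target. Martino, Read and Luengo [1] introduced a second test for this purpose, obtaining IA²RMS.

The central result of [1] is that the proposals converge to the target, almost everywhere and in $L_1$. Ergodicity is then deduced through a theorem of Holden, Hauge and Holden [5], which requires a strong Doeblin condition. IA²RMS also belongs to the class of sticky samplers [6], where convergence under refinement is listed as a requirement on the construction. The only argument we know for the convergence of the IA²RMS proposal is that of [1]. It bounds the interpolation error by Taylor remainders, and then asserts that the support points become dense and that the error on the unbounded part of the domain vanishes.

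In this paper, we avoid estimating the interpolation error. Where support points accumulate, the proposal converges to the target by continuity. Elsewhere it converges to some limit, and a wrong limit would attract a new support point. Obtaining a limit from nested refinements first, and identifying it afterwards, is a strategy known from adaptive finite elements [7]. The ingredient specific to IA²RMS is Lemma 1, which handles both tests without computing any MH acceptance probability.

For positive, continuously differentiable targets and a well-defined algorithm, this proves the pointwise claim of [1] in a stronger form (Theorem 1). The $L_1$ claim, read as an almost sure limit, cannot be proved in its stated generality, because it is false (Proposition 1). We prove it for compact domains and for a class of light and heavy tails (Theorem 2).

Section II recalls the algorithm, and Section III states the results. Section IV gives examples and the counterexample, and Section V concludes. The proof of Theorem 1 consists of Lemma 1 and Appendix A. The other appendices treat the tails and the corollaries.

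## II. Problem Statement and Background

### A. The IA²RMS Algorithm

Let $\mathcal X\subseteq\mathbb R$ be an interval and $p$ an integrable target on it. We write $V=\log p$, $c_p=\int p$ and $p_o=p/c_p$. At iteration $t$, a finite set $\mathcal S_t$ of support points determines a proposal $\pi_t$. Let
$$c_t=\int\pi_t,\qquad \widetilde\pi_t=\pi_t/c_t,\qquad D(\pi_t,p)=\int|\pi_t-p|.$$
The algorithm starts from a state $x_0$ and a set $\mathcal S_0$ of at least two points, and repeats the steps in Table I.

**TABLE I. Iteration $t$ of IA²RMS, with current state $x_n$**

| Step | Action |
|---|---|
| Candidate | Draw $x'\sim\widetilde\pi_t$ and $u\sim\mathcal U([0,1])$. |
| RS test | If $u>p(x')/\pi_t(x')$, add $x'$ to the support set and end the iteration. |
| MH step | With probability $\alpha(x_n,x')$, set $(x_{n+1},y)=(x',x_n)$. Otherwise set $(x_{n+1},y)=(x_n,x')$. |
| Second test | Draw $v\sim\mathcal U([0,1])$. If $v>\pi_t(y)/p(y)$, add $y$ to the support set. |

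The acceptance probability of [1] can be written as
$$\alpha(x,x')=\min\{1,h(x)/h(x')\},\qquad h=\min\{1,\pi_t/p\}. \tag{1}$$

### B. Proposal Constructions

Let $f[a,b]=(f(b)-f(a))/(b-a)$, with $f[a,a]=f'(a)$, and let $\mu=(a+b)/2$. If $a<b$ are consecutive support points, then $\pi_t(x)=F(x;a,b)$ on $(a,b]$. The four choices in [1, Eqs. (6)–(9)] are:

- **C1:** $F=\exp\big(V(a)+V[a,b](x-a)\big)$.
- **C2:** $F=\max\{p(a),p(b)\}$.
- **C3:** $F=\exp\big(V(\mu)+V'(\mu)(x-\mu)\big)$.
- **C4:** $F=p(a)+p[a,b](x-a)$.

If $a<b$ are the two largest support points, the proposal for $x>b$ is
$$G(x;a,b)=p(b)\exp\big(V'(\xi)(x-b)\big),\qquad \xi\in[a,b]. \tag{2}$$
The slope $V'(\xi)$ is either always the secant slope $V[a,b]$ or always the tangent slope $V'(b)$. The left tail is symmetric.

### C. Assumptions

**(A1)** The target $p$ is positive and continuously differentiable on $\mathcal X$.

**(A2)** The algorithm is well defined: almost surely, every $c_t$ is finite and infinitely many candidates pass the RS test.

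These make explicit the setting of [1], which works with $\log p$ and its slopes, takes the proposals to be positive and proper, and obtains any required number of samples in finitely many iterations. Unlike [1], we do not require $p$ or its derivatives to be bounded.

By (A1), $F$ is continuous and positive on $\{a\le x\le b\}$, $G$ is continuous and positive on $\{a\le b\le x\}$, and
$$F(x;x,x)=G(x;a,x)=p(x). \tag{3}$$
Theorem 1 uses nothing else about the constructions. If $\mathcal X$ is compact, these properties bound $\pi_t$ between two positive constants, so (A2) is automatic.

### D. Limitations of the Existing Argument

The argument in [1, Appendix B] follows a single run, so we read its limits as almost sure limits. Two of its steps fail in general.

a) The support points need not become dense. If $p$ is constant between two consecutive initial points, then $\pi_t=p$ there, and no point is ever added between them.

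b) A small tail mass does not make the $L_1$ error small. A point added far out creates a long *interior* piece, whose mass can be huge (see Section IV-B).

## III. Convergence of IA²RMS

### A. Marked Candidates

Each candidate plays the role of $y$ at most once. We may therefore draw its variable $v$ together with $x'$ and $u$, and store it until it is needed, without changing the law of the algorithm. The initial state receives its own $v$. For $0<\theta<1$, call a candidate *$\theta$-marked* if $u>\theta$ and $v>\theta$.

**Lemma 1.** *Consider a finite or infinite stretch of consecutive iterations during which no support point is added in a set $J$. Suppose that $p<\theta\pi_t$ on $J$ throughout the stretch, or that $\pi_t<\theta p$ on $J$ throughout the stretch. Then at most one $\theta$-marked candidate falls in $J$ during the stretch.*

*Proof.* In the first case, the RS test would add any such candidate. In the second case, it passes the RS test, and the second test would add it as soon as it played the role of $y$. It must therefore become the state of the chain and remain so for the rest of the stretch. Two candidates cannot both do this. ∎

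### B. Convergence of the Proposal

**Theorem 1.** *Assume (A1) and (A2), and use any of C1–C4. Almost surely, $\pi_t\to p$ uniformly on every compact subset of $\mathcal X$, and*
$$D(\pi_t,p)=c_t-c_p+o(1). \tag{4}$$
*In particular, $D(\pi_t,p)\to0$ almost surely if $\mathcal X$ is compact.*

On an unbounded domain, the remaining question is whether excess mass escapes to infinity. We say that an infinite end of $\mathcal X$ is *regular* if, as $x$ tends to that end,
$$-xV'(x)\sim\kappa|x|^\beta,\qquad \beta\ge0,\quad\beta\ne1, \tag{5}$$
where $\kappa>0$, and $\kappa>1$ if $\beta=0$. The constants may differ between the two ends.

**Theorem 2.** *Assume (A1) and (A2), and use any of C1–C4. If $\mathcal X$ is closed and each of its infinite ends is regular, then $D(\pi_t,p)\to0$ almost surely.*

### C. Convergence of the Chain and Computational Cost

**Corollary 1.** *Under the assumptions of Theorem 1, the law of $x_n$ converges to $p_o$ in total variation. If also $\pi_t\ge\varepsilon p$ for all $t$ and a constant $\varepsilon\in(0,1]$, as holds when $\mathcal X$ is compact, the distance is at most $(1-\varepsilon)^n$.*

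The first assertion needs no Doeblin condition. The second is the bound of [5], adapted to the presence of the RS test. We claim no rate without its extra hypothesis.

The next result assumes a stationary chain, as does the cost analysis in [1].

**Corollary 2.** *Under the assumptions of Theorem 1, let $x_0\sim p_o$. The probability $P_t$, given $\mathcal S_t$, that iteration $t$ adds a support point satisfies*
$$P_t\le D(\pi_t,p)/c_t.$$

As in [1], the triangle inequality also gives
$$D(\widetilde\pi_t,p_o)\le\frac{|c_t-c_p|+D(\pi_t,p)}{c_p}\le\frac{2D(\pi_t,p)}{c_p}.$$
Both bounds tend to zero whenever $D(\pi_t,p)$ does.

## IV. Examples

### A. Light and Heavy Tails

Condition (5) holds for finite Gaussian mixtures, with $\beta=2$, and for the quartic full conditional in [1, Section IV-C-2], with $\beta=4$. It holds for Student densities with $\nu$ degrees of freedom, with $\beta=0$ and $\kappa=\nu+1$.

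The Lévy example of [1] has $\beta=0$ and $\kappa=3/2$. It uses C4 on $[0,\infty)$, with $p(0)=0$ and with $0$ among the three initial points. The proofs of Theorems 1 and 2 apply to it unchanged, since there is no left tail and positivity is needed only in the interior of $\mathcal X$.

### B. Failure of Convergence in $L_1$

The following target satisfies the hypotheses of [1]. It also satisfies (5), except that $\beta=1$.

**Proposition 1.** *There are a positive, bounded, log-concave target on $\mathbb R$, with bounded derivatives of all orders, and an initial set $\mathcal S_0$, such that for C2 and C4 assumption (A2) holds and $\limsup_t D(\pi_t,p)=\infty$ almost surely.*

*Proof.* Let $\phi(x)=e^{3x}$, and set
$$d_0=1,\qquad d_k'=\phi(\phi(\phi(d_k))),\qquad d_{k+1}=d_k'+1.$$
Take a smooth $\psi\ge0$ with unit integral and compact support in $(0,1)$. Define $p=e^V$ by
$$V(0)=V'(0)=0,\qquad V''(x)=-\sum_{k\ge0}2^{-k}\psi(d_k-|x|).$$
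Then $V$ is even and concave, all its derivatives are bounded, and $1\le|V'(x)|<2$ for $|x|\ge1$. Thus $p$ has the stated properties, and $e^{-2|x|}\le p(x)\le\min\{1,e^{1-|x|}\}$. Moreover, $V$ is affine on each $[d_k,d_k']$, but on no half-line. Take $\mathcal S_0=\{\pm1,\pm2\}$.

We first check (A2). We have $\pi_t\le1$ everywhere, $\pi_t\le e^{1-|x|}$ in the tails, and $\min\{\pi_t,p\}\ge p(2)$ on $[-2,2]$. Hence candidate $t$ lies in a tail and outside $[-t,t]$ with probability $O(e^{-t})$. By the Borel–Cantelli lemma, almost surely the points of $\mathcal S_t$ have modulus $O(t)$, so $c_t=O(t)$. The probabilities of passing the RS test are at least $4p(2)/c_t$, and their sum diverges. Lévy's lemma, stated in Appendix A, gives (A2).

Since $V$ is affine on no half-line, the largest support point tends to infinity almost surely (Remark 1 in Appendix A). Suppose that $c_t\le M$ for all $t$ along such a run. When the largest point moves from $r$ to $r'$, the new interior piece has mass at least $p(r)(r'-r)/2$. Therefore
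$$r'\le r+2Me^{2r}\le\phi(r)$$
for large $r$. So, for large $k$, the first three values that the largest point takes beyond $d_k$ all lie in $[d_k,d_k']$.

Once the first two are present, the tail (2) coincides with $p$ up to $d_k'$. Neither test can then add the third, a contradiction. Hence $c_t$ is unbounded, and so is $D(\pi_t,p)\ge c_t-c_p$. ∎

## V. Conclusions

For a positive, continuously differentiable target and a well-defined algorithm, the locally uniform convergence of the IA²RMS proposal follows from continuity, the conditional Borel–Cantelli lemma, and the fact that the chain holds one candidate at a time. No Taylor remainders or mesh estimates are needed. Almost sure convergence in $L_1$ holds on closed intervals whose infinite ends are regular, and can fail otherwise. For other targets we obtain only the criterion $c_t\to c_p$ given by (4), and we have not studied convergence in probability.

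## Appendix

### A. Convergence of the Proposal to the Target

We prove Theorem 1 using Lévy's conditional Borel–Cantelli lemma [8, Theorem 12.15]: if $(\mathcal F_t)$ is a filtration and $E_t\in\mathcal F_{t+1}$, then, almost surely, infinitely many $E_t$ occur if and only if $\sum_t\Pr(E_t\mid\mathcal F_t)=\infty$. Here $\mathcal F_t$ records everything drawn before iteration $t$.

*1) A wrong limit is impossible.* Candidate $t$ passes the RS test with conditional probability at most $c_p/c_t$. By (A2), therefore, $\sum_t1/c_t=\infty$ almost surely. The candidate is $\theta$-marked and falls in $J$ with conditional probability $(1-\theta)^2c_t^{-1}\int_J\pi_t$. Hence, almost surely, for every rational $\theta$, every interval $J$ with rational endpoints and $\liminf_t\int_J\pi_t>0$ receives infinitely many $\theta$-marked candidates. Fix such a run. It has the following property.

> (★) If an open interval $U\subseteq\mathcal X$ never contains a support point, and $\pi_t$ converges locally uniformly on $U$ to a positive continuous function $f$, then $f=p$ on $U$.

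Indeed, if $f\ne p$ somewhere in $U$, one of the two inequalities of Lemma 1 holds for all large $t$, for some rational $\theta$ and some compact rational interval $J\subset U$. This $J$ receives infinitely many $\theta$-marked candidates, contradicting the lemma.

*2) Passing to the limit.* Let $t_k\to\infty$ and $w_k\to w$ in $\mathcal X$. It suffices to show that $\pi_{t_k}(w_k)\to p(w)$ along a subsequence. By symmetry, there are two cases.

Suppose that each $w_k$ lies in the right tail of $\pi_{t_k}$. The two largest support points are nondecreasing in $t$, so they converge to limits $a\le b\le w$. Thus $\pi_t\to G(\cdot;a,b)$ locally uniformly to the right of $b$. By (★), (3) and continuity, $G(\cdot;a,b)=p$ on $\mathcal X\cap[b,\infty)$. Hence $\pi_{t_k}(w_k)\to G(w;a,b)=p(w)$.

Suppose instead that $w_k\in(a_k,b_k]$, where $a_k$ and $b_k$ are consecutive in $\mathcal S_{t_k}$. These endpoints stay in a compact subset of $\mathcal X$: either no support point ever exceeds $\sup_kw_k$, or one does and bounds $b_k$ for large $k$, and likewise on the left. We may thus assume that $a_k\to a$ and $b_k\to b$, so that $\pi_{t_k}(w_k)\to F(w;a,b)$.

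If $a=b$, this limit is $p(w)$ by (3). If $a<b$, then $(a,b)$ never contains a support point, because the sets $\mathcal S_t$ increase. The two support points adjacent to $(a,b)$ are monotone in $t$, so they tend to $a$ and $b$ along the whole sequence. Hence $\pi_t\to F(\cdot;a,b)$ uniformly on $(a,b)$. Now (★) and continuity give $F(w;a,b)=p(w)$.

Finally, as in Scheffé's lemma,
$$D(\pi_t,p)=c_t-c_p+2\int(p-\pi_t)^+,$$
and the last integral tends to zero by dominated convergence. This proves (4). ∎

*Remark 1.* If $\mathcal X$ is unbounded above but the support points are not, the first case shows that $V$ is affine on a half-line.

### B. Mass of the Proposal at a Regular End

We prove Theorem 2. By Theorem 1 and symmetry, it suffices to show that $\lim_{M\to\infty}\limsup_t\int_M^\infty\pi_t=0$ when $+\infty$ is a regular end.

Write $\lambda=-V'$, so that $\lambda(x)\sim\kappa x^{\beta-1}$. Since $\beta\ne1$, Remark 1 shows that the largest support point $r_t$ tends to infinity almost surely. So does the second largest. By (5), there is $\gamma>1$ with $x\lambda(x)\ge\gamma$ for large $x$. Thus $p$ is eventually decreasing and $p(x)=O(x^{-\gamma})$. The tail (2) has mass $p(r_t)/\lambda(\xi)$, which is eventually at most $r_tp(r_t)\to0$. It remains to bound the distant interior pieces by one integrable function.

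*1) The tail piece does not match the target.* Fix $K>1$, and suppose that the two largest support points exceed a large constant $R\ge1$. With $r=r_t$ and $x\ge Kr$, we have
$$\log\frac{\pi_t(x)}{p(x)}=\int_r^x\big(\lambda(s)-\lambda(\xi)\big)\,ds,\qquad R\le\xi\le r. \tag{6}$$
Let $\ell=\kappa r^{\beta-1}$, and let $A$ be the mean of $s^{\beta-1}$ over $[1,K]$. The following bounds hold with $\eta\to0$ as $R\to\infty$.

- If $\beta>1$, then $A>1$, $\lambda(\xi)\le(1+\eta)\ell$, and the mean of $\lambda$ over $[r,x]$ is at least $(1-\eta)A\ell$.
- If $\beta<1$, then $A<1$, $\lambda(\xi)\ge(1-\eta)\ell$, and that mean is at most $(1+\eta)A\ell$.

Also $(x-r)\ell\ge(K-1)\kappa$. We can therefore fix $R$ and $\theta<1$ so that (6) always has the sign of $\beta-1$ and modulus greater than $\log(1/\theta)$.

*2) The largest point makes no long jumps.* For an integer $j\ge1$, consider the stretch of iterations at whose start the two largest support points lie in $(R,K^j]$. Only its last iteration can add a point in $J=(K^{j+1},\infty)$. By step 1 and Lemma 1, at most two $\theta$-marked candidates fall in $J$ during the stretch. Each candidate is marked with probability $(1-\theta)^2$, independently of its position and of the past. Hence the expected number of all candidates falling in $J$ during the stretch is at most $2(1-\theta)^{-2}$.

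Throughout the stretch, the tail is exponential with rate at least $\delta\min\{1,K^{j(\beta-1)}\}$, where $\delta>0$ does not depend on $j$. Put
$$\Delta_j=j\max\{1,K^{j(1-\beta)}\}.$$
The expected number of candidates beyond $K^{j+1}+\Delta_j$ during the stretch is then at most $2(1-\theta)^{-2}e^{-\delta j}$. This is summable in $j$, so almost surely there are none for all large $j$.

For large $j$, the stretches all begin at the same finite time, and $x_0$ and the earlier candidates lie below $K^j$. Consequently, the first support point to exceed $K^j$ is at most $K^{j+1}+\Delta_j$.

Now let $a<b$ be consecutive support points at any time, with $K^{j-1}<a\le K^j$ and $j$ large. It follows that $b\le K^{j+1}+\Delta_j$. If $\beta=0$, this gives $b=O(a\log a)$. If $\beta>0$, then $\Delta_j=o(K^j)$, so $b\le K^3a$ for large $a$. Letting $K\downarrow1$ along a sequence gives $b/a\to1$ as $a\to\infty$. Both estimates are uniform in $t$.

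*3) An integrable bound.* For large $a$ and $x\in(a,b]$, all four constructions satisfy
$$\log\pi_t(x)\le V(a)+\lambda(\mu)(\mu-a).$$
If $\beta=0$, the last term is bounded, so $\pi_t(x)=O(a^{-\gamma})=O\big((x/\log x)^{-\gamma}\big)$. If $\beta>0$, the last term is $o(a^\beta)$ and $V(a)\sim-\kappa a^\beta/\beta$, so $\pi_t(x)\le\exp(-\kappa x^\beta/(2\beta))$ for large $a$. Both bounds are integrable at infinity and independent of $t$. ∎

### C. Ergodicity of the Chain

We prove Corollary 1. From here on, $v$ is drawn only when needed, as in Table I. A candidate that has passed the RS test has density $q=ph/z$, where $z=\int ph\le c_p$. By compactness, $F$ is bounded away from zero between the initial support points, so $z\ge z_*$ for a constant $z_*>0$. By (1),
$$q(x')\alpha(x,x')=p(x')\min\{h(x),h(x')\}/z. \tag{7}$$
Thus $p_o(x)q(x')\alpha(x,x')$ is symmetric in $x$ and $x'$. Since the MH step either swaps the pair or leaves it unchanged,
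$$(x_n,x')\sim p_o\otimes q\quad\Longrightarrow\quad(x_{n+1},y)\sim p_o\otimes q. \tag{8}$$
This is the invariance argument of [5, Theorem 1].

Let $\Sigma_n$ and $h_n$ be the support set and the function $h$ at the MH step that produces $x_{n+1}$. The pair $(x_n,\Sigma_n)$ is a Markov chain, and $\Sigma_{n+1}$ depends only on $\Sigma_n$, $y$ and fresh randomness. This has two consequences.

a) By (8), a transition maps any product measure $p_o\otimes\nu$ to a product measure $p_o\otimes\nu'$ of no larger mass.

b) Given $(x_n,\Sigma_n)$ and an acceptance, $\Sigma_{n+1}$ is independent of $x_{n+1}$, because $y=x_n$.

Let $x_\sigma$ be the first accepted candidate. Until then, the acceptance probability is at least $h_n(x_0)$, which tends to 1 by Theorem 1. Lévy's lemma gives $\sigma<\infty$ almost surely.

By (7) and b), the law of $(x_j,\Sigma_j)$ restricted to $\{\sigma=j\}$ is at most $(c_p/z_*)\,p_o\otimes\nu$, for some $\nu$ of mass at most 1. By a), a bound of this form persists at later times. For compact $C\subseteq\mathcal X$ and $n\ge k$, it follows that
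$$\Pr(x_n\notin C)\le\Pr(\sigma>k)+\frac{kc_p}{z_*}\int_{\mathcal X\setminus C}p_o.$$
The states are therefore tight, and Theorem 1 gives $h_n(x_n)\to1$ in probability.

By (7), the conditional law of $x_{n+1}$ given $(x_n,\Sigma_n)$ dominates the measure with density $h_n(x_n)h_np_o$. Its total variation distance from $p_o$ is thus at most $1-h_n(x_n)\int h_np_o$, which tends to zero in mean. This proves the first assertion.

If $\pi_t\ge\varepsilon p$, then (7) is at least $\varepsilon p_o(x')$. By b), each step converts a fraction $\varepsilon$ of the remaining mass into the form $p_o\otimes\nu$, and by a) this form is kept. The mass left after $n$ steps is $(1-\varepsilon)^n$. ∎

### D. Probability of Adding a Support Point

We prove Corollary 2. An RS rejection does not involve the state, and an MH step satisfies (8). By induction, the state at iteration $t$ has law $p_o$ and is independent of $\mathcal S_t$. Given $\mathcal S_t$, the second test is reached with probability $z/c_t$, and then $y\sim q$ by (8). Adding the contributions of the two tests,
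$$P_t=\frac1{c_t}\int(\pi_t-p)^++\frac1{c_t}\int ph(1-h)\le\frac{D(\pi_t,p)}{c_t},$$
because $p(1-h)=(p-\pi_t)^+$ and $h\le1$. ∎
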